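# CONVERGENCE OF THE NESTED LANCZOS METHOD FOR THE TRUST-REGION SUBPROBLEM WITH A SHORT SECOND KRYLOV SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each cycle of the nested Lanczos method (LTRSR) of Zhang and Shen [*SIAM J. Sci. Comput.*, 40 (2018), pp. A2005–A2032] solves the trust-region subproblem (TRS) over a sum of two Krylov subspaces, of orders $k$ and $m$, and then over the span of all past corrections. Their a priori bound reduces the objective error by the factor $4\varkappa/\mathscr T_{\min(k,m)}(\eta)^2$, where $\varkappa$ is the condition number, $\eta=(\varkappa+1)/(\varkappa-1)$, and $\mathscr T_k$ is the Chebyshev polynomial. For their recommended choice $k=50$, $m=2$, this gives no contraction once $\varkappa\ge5$. We prove that, for every $m\ge1$, the factor is at most $1/\mathscr T_k(\eta)^2$ plus a remainder whose sum over all cycles has an explicit, dimension-free bound. Any fixed number of the smallest eigenvalues can be left out of $\varkappa$ at the cost of a larger remainder. The result assumes a positive optimal multiplier and a condition on the iterates. The condition holds for every convex TRS, for a nondegenerate nonconvex TRS after a sufficiently long first cycle, and for boundary iterates that stay near a possibly degenerate solution with positive tangential curvature. The outer loop is essential: without it, there are a convex problem and a starting point for which the factor tends to $1/\mathscr T_{2m}(\eta)^2$ for every $k>m$.

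**Key words.** trust-region subproblem, Lanczos method, nested restarting, convergence rate, Bessel inequality

**AMS subject classifications.** 90C20, 65F10, 65K05

## 1. Introduction.

This paper studies the convergence rate of a restarted Lanczos method for the trust-region subproblem (TRS)

$$\min_{\|s\|_M\le\Delta} f(s),\qquad f(s)=\tfrac12 s^{\rm T}Hs+s^{\rm T}g, \tag{1.1}$$

with symmetric $H,M\in\mathbb R^{n\times n}$, $M$ positive definite, and $\Delta>0$.

The generalized Lanczos trust-region (GLTR) method [3] solves (1.1) over a growing Krylov subspace. It converges at the rate of conjugate gradients (CG) for the matrix $H+\lambda_*M$, where $\lambda_*$ is the optimal multiplier [1, 4, 9, 17]. Methods that work with smaller subspaces include the sequential subspace method, whose global convergence is studied in [7], and the nested Lanczos method (LTRSR) of Zhang and Shen [16]. The latter is modeled on GMRESR [14] and was carried over to cubic regularization in [8]. Its inner loop uses a Krylov subspace of order $k$ generated by the residual and a second one of order $m$ generated by the iterate. Its outer loop minimizes over all corrections found so far.

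The main convergence result for LTRSR is [16, Theorem 4.6], recalled as Theorem 2.2 below. Its rate is governed by $\min(k,m)$, it loses a factor $4\varkappa$ in every cycle, and it makes no use of the outer loop. The experiments in [16, section 6.2] suggest that much more is true: $m=2$ needs nearly the same number of cycles as $m=k$, and the outer loop matters greatly. We know of no earlier bound that accounts for these observations.

We show that the outer loop replaces $\min(k,m)$ by $k$, with no change to the algorithm. Suppose that (1.1) is nondegenerate, $\lambda_*>0$, and the computed multipliers satisfy $H+\lambda_iM\succcurlyeq0$. The last condition is automatic for convex problems, and otherwise holds after a sufficiently long first cycle. Then, for every $m\ge1$ and $N\ge1$,

$$\frac{f(s_N)-f(s_*)}{f(s_0)-f(s_*)}\le\left(\frac1{\mathscr T_k(\eta)^2}+\frac{N_0}{N}\right)^{N}, \tag{1.2}$$

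where $s_*$ is the solution and $N_0$ is explicit and independent of $n$, $m$, and $N$. Theorem 3.8 gives the per-cycle form of (1.2). It also removes small eigenvalues from the rate and has a local version for degenerate problems. Theorem 4.1 shows that (1.2) fails for $k>2m$ if the outer loop is omitted.

The proof has two parts. Up to higher-order terms, the loss caused by a short second subspace depends on only a few linear functionals of the error. The outer loop makes the normalized errors satisfy a Bessel inequality, so these functionals are square summable. The principle that a low-rank or compact perturbation has a vanishing effect along an orthonormal sequence is classical in the theory of superlinear convergence of Krylov methods [13, 15]; see [11, Theorem 5.2] for a recent related result in subspace optimization. Here the inner polynomial and the multiplier change in every cycle, and the residuals need not be mutually orthogonal. General results on variable inner solvers for linear systems [6, 10] start from a uniform bound on the quality of each inner solve. In our setting a single inner solve can be poor however large $k$ is.

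Section 2 recalls the method. Section 3 proves the new bounds, section 4 treats the method without its outer loop, and section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_C=\sqrt{x^{\rm T}Cx}$ for $C\succcurlyeq0$, and $\mathcal K_k(C,x)=\operatorname{span}(x,Cx,\dots,C^{k-1}x)$. The polynomials of degree at most $k$ form $\mathbb P_k$, and $\mathscr T_k$ is the $k$th Chebyshev polynomial of the first kind. Also, $\ln_+t=\max(0,\ln t)$. Arithmetic is exact throughout.

## 2. The nested Lanczos method for TRS (LTRSR).

We start from the optimality conditions.

**THEOREM 2.1** (see [2, 12]). *A feasible $s_*$ is a global solution of* (1.1) *if and only if, for some $\lambda_*\ge0$,*

$$(H+\lambda_*M)s_*=-g,\qquad \lambda_*(\Delta-\|s_*\|_M)=0,\qquad H+\lambda_*M\succcurlyeq0 .$$

Fix such a pair, put $A=H+\lambda_*M$, and let $0\le a_1\le\dots\le a_n$ be the eigenvalues of $M^{-1}A$. *Throughout, we assume $\lambda_*>0$ and $a_1<a_n$.* In particular, $\|s_*\|_M=\Delta$. The problem is *nondegenerate* if $a_1>0$, and then

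$$\varkappa=\frac{a_n}{a_1},\qquad \eta=\frac{\varkappa+1}{\varkappa-1}.$$

A *subspace solution* on a subspace $\mathcal W$ is a pair $(s,\lambda)$ in which $s$ minimizes $f$ over the feasible points of $\mathcal W$ and $\lambda$ is the associated multiplier. Its residual is $r=(H+\lambda M)s+g$. Theorem 2.1, applied on $\mathcal W$, gives

$$\lambda\ge0,\quad \lambda(\Delta-\|s\|_M)=0,\quad r\perp\mathcal W,\quad x^{\rm T}(H+\lambda M)x\ge0\ \ \text{for } x\in\mathcal W. \tag{2.1}$$

**Algorithm 2.1** (LTRSR). Choose a subspace $\mathcal U_0$ and a subspace solution $(s_0,\lambda_0)$ on it. For $i=0,1,\dots$, with integers $k_{i+1},m_{i+1}\ge1$:

1. Set $r_i=(H+\lambda_iM)s_i+g$, and stop if $r_i=0$.
2. (Inner loop.) Compute a subspace solution $(s^{(0)}_{i+1},\lambda^{(0)}_{i+1})$ on
$$\mathcal V_i=\mathcal K_{k_{i+1}}(M^{-1}H,M^{-1}r_i)+\mathcal K_{m_{i+1}}(M^{-1}H,s_i).$$
3. (Outer loop.) Compute a subspace solution $(s_{i+1},\lambda_{i+1})$ on $\mathcal U_{i+1}=\mathcal U_i+\operatorname{span}(s^{(0)}_{i+1}-s_i)$.

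Since $s_i\in\mathcal V_i\cap\mathcal U_i$, the choice $\mathcal U_0=\{0\}$ gives exactly [16, Algorithm 3.2]. A general $\mathcal U_0$ allows warm starts and makes every tail of a run a run itself. If the algorithm stops, we keep all later iterates equal to the last one. Clearly $f(s_{i+1})\le f(s^{(0)}_{i+1})\le f(s_i)$.

**THEOREM 2.2** (see [16, Theorem 4.6]). *If* (1.1) *is nondegenerate and $\|s^{(0)}_{i+1}\|_M=\Delta$, then*

$$f(s^{(0)}_{i+1})-f(s_*)\le\frac{2a_n\|s_i-s_*\|_M^2}{\mathscr T_{\nu_i}(\eta)^2},\qquad \|s^{(0)}_{i+1}-s_*\|_M\le\frac{2\sqrt\varkappa\,\|s_i-s_*\|_M}{\mathscr T_{\nu_i}(\eta)},$$

*where $\nu_i\le\min(k_{i+1},m_{i+1})$ is the smaller of the dimensions of the two Krylov subspaces in $\mathcal V_i$.*

Because $a_1\|s_i-s_*\|_M^2\le2(f(s_i)-f(s_*))$, the resulting factor for the objective error is $4\varkappa/\mathscr T_{\nu_i}(\eta)^2$.

## 3. Convergence of LTRSR.

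The substitution $s\mapsto M^{1/2}s/\Delta$, $f\mapsto f/\Delta^2$ preserves the algorithm, the multipliers, and the numbers $a_j$. *In all lemmas and proofs we therefore take $M=I$ and $\Delta=1$.* Write $\langle x,y\rangle=x^{\rm T}Ay$. Since $As_*=-g$,

$$E(s):=2\big(f(s)-f(s_*)\big)=\|s-s_*\|_A^2+\lambda_*(1-\|s\|^2). \tag{3.1}$$

We abbreviate

$$e_i=s_i-s_*,\qquad \mu_i=\lambda_*-\lambda_i,\qquad E_i=E(s_i),\qquad \widetilde E_i=E(s^{(0)}_{i+1}),\qquad \widetilde\lambda_i=\lambda^{(0)}_{i+1},$$

and drop the index when only one cycle is involved.

### 3.1. Preliminary results.

**LEMMA 3.1.** *Let $(s,\lambda)$ be any subspace solution, with residual $r$. Put $e=s-s_*$, $\mu=\lambda_*-\lambda$, and $E=E(s)$. Then*

$$r=Ae-\mu s,\qquad \mu\|s\|^2=\langle e,s\rangle,\qquad \mu=\langle e,s_*\rangle+E, \tag{3.2}$$

$$2r^{\rm T}e=E+\|e\|_A^2-\mu\|e\|^2. \tag{3.3}$$

*Moreover, for every $\sigma\ge\|s_*\|_A^2$,*

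$$-\min\big(\sigma/4,\sqrt{\sigma E}\big)\le\mu\le\sqrt{\sigma E}+E. \tag{3.4}$$

*Proof.* The first identity follows from $As_*=-g$, and the second from $s^{\rm T}r=0$. By (2.1),

$$\mu(1-\|s\|^2)=\lambda_*(1-\|s\|^2).$$

Adding this to the second identity gives the third. Combining it with $2s^{\rm T}e=\|s\|^2-1+\|e\|^2$ gives (3.3). Finally, (3.2) implies $|\mu-E|\le\sqrt{\sigma E}$, and $E-\sqrt{\sigma E}\ge-\sigma/4$. ∎

We also need some elementary properties of Chebyshev polynomials.

**LEMMA 3.2.** *For $0<b<b'$ and $k\ge1$, let*

$$\tau=\frac{1}{\mathscr T_k\big(\frac{b'+b}{b'-b}\big)},\qquad p(t)=\tau\,\mathscr T_k\Big(\frac{b'+b-2t}{b'-b}\Big),\qquad q(t)=\frac{1-p(t)}t\in\mathbb P_{k-1}.$$

(i) *$|p|\le\tau$ on $[b,b']$, and $\tau\le p\le1$ on $[0,b]$.*

(ii) *If $0<t_0\le b$, then $0\le q\le(1-\tau)/t_0$ on $[t_0,b']$. Also, $0\le q\le\ln(1/\tau)/b$ on $[0,b']$.*

(iii) *$1/(1-\tau)\le1+(b'-b)/(2k^2b)$.*

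*Proof.* Part (i) is standard, and (iii) follows from $\mathscr T_k(x)\ge1+k^2(x-1)$ for $x\ge1$.

For (ii), nonnegativity follows from (i). We claim that, for $0\le t_0\le b$, the maximum of $q$ on $[t_0,b']$ is $q(t_0)$. If $k=1$, then $q$ is constant. If $k\ge2$, let $t^*\in(b,b')$ be the smallest zero of $p'$; it is a local minimum with $p(t^*)=-\tau$. All zeros of $p''$ exceed $t^*$ by Rolle's theorem. Hence $p$ is convex on $[0,t^*]$, and $q$ is nonincreasing there. On $[t^*,b']$ we have $q(t)\le(1+\tau)/t\le q(t^*)$. This proves the claim.

For $t_0>0$, (i) gives $q(t_0)\le(1-\tau)/t_0$. If $t_1,\dots,t_k>b$ are the zeros of $p$, then $q(0)=\sum_j1/t_j$ and $\tau=p(b)=\prod_j(1-b/t_j)\le\exp(-bq(0))$. ∎

### 3.2. A condition on the iterates.

Some hypothesis is needed for nonconvex problems, because the algorithm stops whenever the residual vanishes. For example, let $H=\operatorname{diag}(-2,0)$ and $g=(0.6,-0.8)^{\rm T}$. The pair $s_0=(0.6,0.8)^{\rm T}$, $\lambda_0=1$ is a subspace solution on $\operatorname{span}(s_0)$ with $r_0=0$, but $s_0$ does not solve (1.1).

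We assume that, for some $\alpha>0$,

$$\lambda_*-\lambda_i\le\alpha\quad\text{and}\quad \alpha\|s_i-s_*\|_M^2\le\|s_i-s_*\|_A^2\qquad\text{for all } i\ge0, \tag{C}$$

and we define

$$\omega=\max\Big(1,\frac{-g^{\rm T}s_*}{\alpha\Delta^2}\Big),\qquad \sigma=\omega\alpha. \tag{3.5}$$

In the normalized setting, $\sigma=\max(\alpha,\|s_*\|_A^2)$.

**PROPOSITION 3.3.** (i) *Let* (1.1) *be nondegenerate and take $\alpha=a_1$. Then $1\le\omega\le\varkappa$, and* (C) *says exactly that $H+\lambda_iM\succcurlyeq0$ for all $i$. This holds if*

- (a) *$H\succcurlyeq0$, or*
- (b) *$f(s_0)-f(s_*)\le a_1\Delta^2/(8\omega)$.*

*If $\mathcal U_0=\{0\}$ and $\mathscr T_{k_1}(\eta)\ge1+4\omega$, then* (b) *holds for the run that starts at $s_1$.*

(ii) *Whether or not* (1.1) *is degenerate, suppose that*

$$\varrho:=\min\{x^{\rm T}Ax:\ \|x\|_M=1,\ x^{\rm T}Ms_*=0\}>0 .$$

*If $\|s_i\|_M=\Delta$ and $\|s_i-s_*\|_M\le\varrho\Delta/(2a_n)$ for all $i$, then* (C) *holds with $\alpha=\varrho/2$.*

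*Proof.* (i) We have $a_1\le\|s_*\|_A^2\le a_n$, the second inequality of (C) is automatic, and $H+\lambda_iI=A-\mu_iI$. Case (a) follows from $\lambda_i\ge0$. In case (b), $E_i\le E_0\le a_1^2/(4\sigma)$, so (3.4) gives $\mu_i\le3a_1/4$.

For the last assertion we rescale a Chebyshev approximation, as in [1, 17]. Take $\tau,p,q$ from Lemma 3.2 for $[a_1,a_n]$ and degree $k_1$. The vector $x=s_*-p(A)s_*=-q(A)g$ lies in $\mathcal V_0$ and satisfies $\|x-s_*\|\le\tau$ and $\|x-s_*\|_A\le\tau\sqrt\sigma$. Hence

$$\sqrt{E_1}\le\Big\|\frac{x}{\|x\|}-s_*\Big\|_A=\frac{\|x-s_*+(1-\|x\|)s_*\|_A}{\|x\|}\le\frac{2\tau\sqrt\sigma}{1-\tau}\le\frac{\sqrt\sigma}{2\omega},$$

that is, $E_1\le a_1/(4\omega)$.

(ii) By (3.2), $\mu=s^{\rm T}Ae\le a_n\|e\|\le\varrho/2$. Write $e=x-\frac12\|e\|^2s_*$, so that $x\perp s_*$. Since $\varrho\le a_n$, we have $\|e\|\le\frac12$ and $\|x\|^2\ge\frac{15}{16}\|e\|^2$. Therefore

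$$\|e\|_A\ge\sqrt\varrho\,\|x\|-\tfrac12\sqrt{a_n}\,\|e\|^2\ge\tfrac{\sqrt{15}-1}4\sqrt\varrho\,\|e\|\ge\sqrt{\varrho/2}\,\|e\|.\qquad∎$$

*Remark* 3.1.

(1) The requirement on the first cycle is met if $k_1\ge\frac12\sqrt\varkappa\,\ln(2+8\omega)$. The later cycles may be arbitrarily short. A long initial GLTR phase is also used in [16, section 5].

(2) For $\alpha=a_1$, the number $\omega$ can be far smaller than $\varkappa$. Let $M=I$ and let $g_1\ne0$ be the component of $g$ in the lowest eigenspace of $H$. Then $a_1\Delta\ge\|g_1\|$, so $\omega\le\|g\|/\|g_1\|$. This bound does not grow when the problem becomes ill-conditioned through an increase of $\Delta$.

(3) By interlacing, $a_1\le\varrho\le a_2$. In the degenerate case, $\varrho>0$ exactly when the null space of $A$ is one-dimensional and not $M$-orthogonal to $s_*$.

**LEMMA 3.4.** *Under* (C), *for all $i$,*

$$r_i^{\rm T}e_i\ge E_i/2,\qquad \|s_i\|_A^2\le3\sigma,\qquad E_i\le2\sigma .$$

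*Proof.* The first bound follows from (3.3). By (3.2),

$$\|s\|_A^2=\langle s,s_*\rangle+\mu\|s\|^2\le\tfrac12\|s\|_A^2+\tfrac12\sigma+\sigma,$$

which gives the second. By (2.1), $\langle s,s_*\rangle=-g^{\rm T}s=s^{\rm T}(H+\lambda I)s\ge0$. Thus $E=\mu+\|s_*\|_A^2-\langle s,s_*\rangle\le2\sigma$. ∎

### 3.3. The inner loop.

From the second Krylov subspace we use only the vector $s_i$ itself.

**LEMMA 3.5.** *In any cycle, let $w\in\mathcal K_{k_{i+1}}(H,r)$ and $v=w-(s^{\rm T}w)s$. Then $\|v\|\le\|w\|$, $r^{\rm T}v=r^{\rm T}w$, and*

$$\widetilde E\le E-2r^{\rm T}v+v^{\rm T}(H+\widetilde\lambda I)v-\widetilde\lambda(1-\|s\|^2)(1+2s^{\rm T}w). \tag{3.6}$$

*Proof.* The first two claims follow from $\|s\|\le1$ and $r\perp s$. By (2.1), the function $x\mapsto2f(x)+\widetilde\lambda(\|x\|^2-1)$ is convex on $\mathcal V_i$, and its minimum there is $2f(s^{(0)}_{i+1})$. Its value at $s-v\in\mathcal V_i$ is

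$$2f(s)-\widetilde\lambda(1-\|s\|^2)-2v^{\rm T}\big(r+(\widetilde\lambda-\lambda)s\big)+v^{\rm T}(H+\widetilde\lambda I)v.$$

Now use $s^{\rm T}v=(1-\|s\|^2)s^{\rm T}w$ and $\lambda(1-\|s\|^2)=0$. ∎

Our first bound gives a contraction in every cycle, whatever the orders of the two subspaces.

**THEOREM 3.6.** *Suppose that* (C) *holds, and that $k_i\ge k$ and $m_i\ge1$ for all $i$. Then*

$$f(s^{(0)}_{i+1})-f(s_*)\le\Big(1-\frac1\beta\Big)\big(f(s_i)-f(s_*)\big),\qquad\text{where}\quad \beta=88\,\omega+\frac{16a_n}{\alpha k^2}. \tag{3.7}$$

*Proof.* We may assume $E>0$. Let $B=A+\alpha I$, take $\tau,q$ from Lemma 3.2 for $[\alpha,a_n+\alpha]$, and put $\varepsilon=1-\tau$. Then

$$\varepsilon B^{-1}\preccurlyeq q(B)\preccurlyeq2B^{-1},\qquad \|q(B)\|\le\frac\varepsilon\alpha,\qquad \frac1\varepsilon\le1+\frac{a_n}{2\alpha k^2}.$$

Let $w=q(B)r$, $\gamma=r^{\rm T}w$, and $v=w-(s^{\rm T}w)s$. Then $\|w\|_A^2\le2\gamma$ and $\sigma\|w\|^2\le\varepsilon\omega\gamma$. By (C), $\|e\|_B^2\le2E$, so the Cauchy–Schwarz inequality and Lemma 3.4 give

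$$\gamma\ge\varepsilon\|r\|_{B^{-1}}^2\ge\varepsilon\frac{(r^{\rm T}e)^2}{\|e\|_B^2}\ge\frac{\varepsilon E}8 .$$

Put $\Gamma=4+7\varepsilon\omega$. Applying (3.4) to the inner solution gives $\widetilde\lambda\le\lambda_*+\sigma/4$. Hence

$$v^{\rm T}(H+\widetilde\lambda I)v\le2\|w\|_A^2+2\|w\|^2\|s\|_A^2+\tfrac\sigma4\|w\|^2\le\Gamma\gamma .$$

We apply (3.6) to $w/\Gamma$ and claim that its last term can be dropped. This is clear if $\|s\|=1$. If $\|s\|<1$, then $0<\mu=\lambda_*\le\alpha$, and (3.2) gives

$$\|r\|_{B^{-1}}\le\sqrt E+\sqrt\alpha\le(\sqrt2+1)\sqrt\sigma .$$

Thus $\gamma\le12\sigma$ and $2|s^{\rm T}w|\le2\sqrt{12\varepsilon\omega}\le\Gamma$, which proves the claim. Consequently,

$$E-\widetilde E\ge\frac\gamma\Gamma\ge\frac{E}{32/\varepsilon+56\omega}\ge\frac E\beta .\qquad∎$$

For $\alpha=a_1$ we have $\beta=88\omega+16\varkappa/k^2$. Section 4 shows that a term of order $\omega$ is unavoidable in a bound for a single cycle with $m=1$. We next show that the outer loop removes it from the rate.

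### 3.4. The outer loop.

Put

$$\alpha_0=\min(\alpha,\lambda_*),\qquad i_0=\big\lceil\beta\ln(8\sigma^2/\alpha_0^2)\big\rceil .$$

Let $J$ be any finite set of indices $i\ge i_0$ with $E_i>0$. For real numbers $x_i$, $i\in J$, define the weighted Euclidean norm

$$[x_i]=\Big(\sum_{i\in J}\frac{x_i^2}{E_i}\Big)^{1/2}.$$

**LEMMA 3.7.** *Under the assumptions of Theorem* 3.6:

(i) *$\|s_i\|=1$ for $i\in J$, and $\sum_{i\in J}\sqrt{\sigma E_i}\le\beta\sigma$;*

(ii) *$[\langle e_i,y\rangle]\le3\sqrt\beta\,\|y\|_A$ for every $y\in\mathbb R^n$;*

(iii) *$[\langle e_i,P(A)s_i\rangle]\le\frac72\sqrt{\beta\sigma}\,\|P(A)\|$ for every polynomial $P$. In particular, $[\mu_i]\le\frac72\sqrt{\beta\sigma}$.*

*Proof.* (i) Let $\rho=\sqrt{1-1/\beta}$, so that $1/(1-\rho)\le2\beta$. Theorem 3.6 gives $E_j\le\rho^{2(j-l)}E_l$ for $j\ge l$. Since $E_0\le2\sigma$, we get $E_i\le\alpha_0^2/(4\sigma)$ for $i\ge i_0$. For these $i$, (3.4) gives $\mu_i\le3\alpha_0/4<\lambda_*$. Hence $\lambda_i>0$, $\|s_i\|=1$, and $E_i=\|e_i\|_A^2$. Summing geometric series gives $\sum_J\sqrt{\sigma E_i}\le\beta\alpha\le\beta\sigma$ and

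$$S:=\sum_{i\in J}E_i\le\frac{\beta\alpha^2}{4\sigma}\le\frac{\beta\sigma}4. \tag{3.8}$$

(ii) Let $G$ be the Gram matrix of the unit vectors $A^{1/2}e_i/\sqrt{E_i}$, $i\in J$. Then

$$[\langle e_i,y\rangle]^2\le\|G\|\,\|y\|_A^2\qquad\text{for all }y, \tag{3.9}$$

so it suffices to prove $\|G\|\le9\beta$.

Let $l<j$ belong to $J$. The outer loop ensures that $s_l-s_j\in\mathcal U_j$, and so $r_j\perp s_l-s_j$. By (3.2) and (i),

$$\langle e_j,e_l-e_j\rangle=\mu_js_j^{\rm T}(s_l-s_j)=-\tfrac12\mu_j\|s_l-s_j\|^2 .$$

By (C), $\|s_l-s_j\|^2\le4E_l/\alpha$. Hence $G=G^0+F$, where $G^0$ and $F$ are symmetric, $G^0$ has unit diagonal, $F$ has zero diagonal, and for $l<j$,

$$G^0_{jl}=\sqrt{\frac{E_j}{E_l}}\le\rho^{j-l},\qquad |F_{jl}|\le\frac2\alpha\,\frac{|\mu_j|}{\sqrt{E_j}}\sqrt{E_l}.$$

The row sums of $G^0$ give $\|G^0\|\le(1+\rho)/(1-\rho)\le4\beta$. The Frobenius norm of $F$ and (3.8) give

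$$\|F\|^2\le\frac{8S}{\alpha^2}[\mu_i]^2\le\frac{2\beta}\sigma[\mu_i]^2 .$$

The multiplier errors are in turn controlled by $G$. Since $\mu_i=\langle e_i,s_*\rangle+E_i$, (3.8) and (3.9) imply

$$[\mu_i]\le\sqrt{\|G\|\sigma}+\tfrac12\sqrt{\beta\sigma}.$$

Thus $x=\sqrt{\|G\|/\beta}$ satisfies $x^2\le4+\sqrt2\,(x+\frac12)$, which forces $x<3$.

(iii) Write $\langle e_i,P(A)s_i\rangle=\langle e_i,P(A)s_*\rangle+\langle e_i,P(A)e_i\rangle$. By (ii), the first term has weighted norm at most $3\sqrt{\beta\sigma}\,\|P(A)\|$. The second has weighted norm at most $\sqrt S\,\|P(A)\|$, and (3.8) applies. For $P=1$, note that $\mu_i=\langle e_i,s_i\rangle$ by (3.2). ∎

### 3.5. A priori error bounds.

We can now prove the main result.

**THEOREM 3.8.** *Suppose that $\lambda_*>0$, that* (C) *holds, and that $k_i\ge k$ and $m_i\ge1$ for all $i$. Let $d\ge0$ be an integer with $\alpha\le a_{d+1}<a_n$, and put*

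$$\varkappa_d=\frac{a_n}{a_{d+1}},\qquad \eta_d=\frac{\varkappa_d+1}{\varkappa_d-1},\qquad \tau=\frac1{\mathscr T_k(\eta_d)} .$$

*Let $\psi=1$ if $\alpha\le a_1$, and $\psi=1+\ln(1/\tau)$ otherwise. Then there are numbers $\xi_i\in[0,1]$ such that*

$$f(s^{(0)}_{i+1})-f(s_*)\le\big(\tau^2+(1-\tau^2)\xi_i\big)\big(f(s_i)-f(s_*)\big)\qquad\text{for all }i\ge0, \tag{3.10a}$$

$$\sum_{i\ge0}\xi_i\le N_0:=\beta\Big(9d+420\,\psi^2\omega^2+2\ln_+\frac\alpha{\lambda_*}\Big), \tag{3.10b}$$

*with $\omega$ and $\beta$ given by* (3.5) *and* (3.7). *Consequently, for all $N\ge1$,*

$$f(s_N)-f(s_*)\le\Big(\tau^2+(1-\tau^2)\frac{N_0}N\Big)^N\big(f(s_0)-f(s_*)\big), \tag{3.11a}$$

$$\|s_N-s_*\|_M\le\sqrt{2\omega}\,\Delta\,\Big(\tau^2+(1-\tau^2)\frac{N_0}N\Big)^{N/2}. \tag{3.11b}$$

*Proof.* Let $\xi_i$ be the least nonnegative number for which (3.10a) holds. Then $\xi_i\le1$, and $\xi_i=0$ if $E_i=0$.

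Take $p,q$ from Lemma 3.2 for $[a_{d+1},a_n]$, and put $Q=\|q(A)\|$. Then $\|p(A)\|\le1$. If $\alpha\le a_1$, Lemma 3.2(ii) gives $Q\le(1-\tau)/\alpha$. Otherwise it gives $Q\le\ln(1/\tau)/\alpha$, and $\ln(1/\tau)\le(1-\tau)\psi$ because $\tau\ln(1/\tau)\le1-\tau$. In both cases $Q\sigma\le(1-\tau)\psi\omega$. Since $\psi\omega\ge1$,

$$\max(Q\sigma,\,Q^2\sigma^2)\le(1-\tau^2)\psi^2\omega^2 . \tag{3.12}$$

Fix a set $J$ as in section 3.4 and a cycle $i\in J$, so that $\|s\|=1$. Put $w=q(A)r$, $\phi=s^{\rm T}w$, and $v=w-\phi s$. Since $v\perp s$, (3.2) gives $r^{\rm T}v=\langle e,v\rangle$. By (3.4), $\widetilde\lambda-\lambda_*\le(\sigma\widetilde E)^{1/2}\le\sqrt{\sigma E}$. Thus (3.6) yields

$$\widetilde E\le\|e-v\|_A^2+\sqrt{\sigma E}\,\|w\|^2 .$$

From $r=Ae-\mu s$ we obtain

$$e-v=p(A)e+\mu\,q(A)s+\phi s,\qquad \phi=\langle e,q(A)s\rangle-\mu\,s^{\rm T}q(A)s. \tag{3.13}$$

Expanding the square and using $\|s\|_A^2\le3\sigma$ gives

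$$\widetilde E\le\|p(A)e\|_A^2+R+\sqrt{\sigma E}\,\|w\|^2, \tag{3.14}$$

where

$$R=2|\mu|\,|\langle e,p(A)q(A)s\rangle|+2|\phi|\,|\langle e,p(A)s\rangle|+3\sigma\big(Q|\mu|+|\phi|\big)^2 .$$

We estimate the three terms of (3.14) in turn.

*The first term.* Choose orthonormal eigenvectors of $A$. For each $j\le d$ with $a_j>0$, let $y_j$ be the $j$th of them divided by $\sqrt{a_j}$. By Lemma 3.2(i),

$$\|p(A)e_i\|_A^2\le\tau^2E_i+(1-\tau^2)\sum_j\langle e_i,y_j\rangle^2 ,$$

and Lemma 3.7(ii) gives

$$\sum_{i\in J}\frac1{E_i}\sum_j\langle e_i,y_j\rangle^2\le9\beta d. \tag{3.15}$$

*The second term.* Let $K=\frac72\sqrt{\beta\sigma}$. Lemma 3.7(iii) and (3.13) give

$$[\mu_i]\le K,\quad [\phi_i]\le2QK,\quad [\langle e_i,p(A)q(A)s_i\rangle]\le QK,\quad [\langle e_i,p(A)s_i\rangle]\le K .$$

By the Cauchy–Schwarz and triangle inequalities,

$$\sum_{i\in J}\frac{R_i}{E_i}\le2QK^2+4QK^2+27\sigma Q^2K^2=\tfrac{49}4\beta\,(6Q\sigma+27Q^2\sigma^2). \tag{3.16}$$

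*The third term.* We have $0\preccurlyeq Aq(A)\preccurlyeq2I$ and $\mu^2=\langle e,s\rangle^2\le3\sigma E$. Hence

$$\|w\|^2\le2\|q(A)Ae\|^2+2Q^2\mu^2\le(4Q+6Q^2\sigma)E,$$

and Lemma 3.7(i) gives

$$\sum_{i\in J}\frac{\sqrt{\sigma E_i}\,\|w_i\|^2}{E_i}\le\beta\,(4Q\sigma+6Q^2\sigma^2). \tag{3.17}$$

Combining (3.12) with (3.14)–(3.17), we find

$$\sum_{i\in J}\xi_i\le\beta\,(9d+415\,\psi^2\omega^2)$$

for every admissible $J$. The cycles $i<i_0$ contribute at most

$$i_0\le1+\beta\Big(\ln8+2\ln\omega+2\ln_+\frac\alpha{\lambda_*}\Big)\le\beta\Big(3\omega^2+2\ln_+\frac\alpha{\lambda_*}\Big).$$

This proves (3.10b). Since $E_{i+1}\le\widetilde E_i$, the arithmetic–geometric mean inequality gives (3.11a). Finally, (3.11b) follows from $\alpha\|e_N\|^2\le E_N$ and $E_0\le2\omega\alpha$. ∎

*Remark* 3.2.

(1) The choice $\alpha=a_1$, $d=0$ gives (1.2). Compared with Theorem 2.2, the degree is $k$ instead of $\min(k,m)$, and the factor $4\varkappa$ in every cycle is replaced by a remainder with a bounded sum. The limiting factor satisfies
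$$\tau\le2\Big(\frac{\sqrt{\varkappa_d}-1}{\sqrt{\varkappa_d}+1}\Big)^k,$$
which is the usual bound for $k$ steps of CG with condition number $\varkappa_d$. The choice $\alpha=\varrho/2$, $d\ge1$ covers the situation of Proposition 3.3(ii), with constants that do not involve $1/a_1$.

(2) By (3.11a) and Lemma 3.2(iii), the objective error is reduced by a factor $\epsilon\in(0,1)$ as soon as
$$N\ge\max\Big\{2N_0,\ \Big(2+\frac{\varkappa_d}{k^2}\Big)\ln\frac1\epsilon\Big\}.$$
Neither $m$ nor $\omega$ multiplies $\ln(1/\epsilon)$.

(3) With unlimited memory LTRSR terminates finitely, so the content of Theorem 3.8 is its uniformity in $n$. The theorem also covers bounded memory. Suppose that $\mathcal U_i$ is reset to $\operatorname{span}(s_i)$ every $\varsigma$ cycles, and that (C) holds throughout, as it does in cases (a) and (b) of Proposition 3.3. Each block is a run of Algorithm 2.1, so the mean factor per cycle is at most $\tau^2+(1-\tau^2)N_0/\varsigma$.

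(4) Zhang and Shen observed numerically that the multipliers converge faster than the iterates. Lemma 3.7(iii) proves a version of this: the ratios $(\lambda_i-\lambda_*)^2/E_i$, $i\ge i_0$, have a sum bounded independently of $n$. It does not give the quadratic order that they observed.

(5) The constants have not been optimized, and $N_0$ is too large to predict iteration counts in practice. When $k$ and $m$ are both large, Theorem 2.2 can be the better bound for the early cycles. Where both theorems apply, one may take the smaller factor in each cycle.

## 4. The contribution of the nested structure.

Consider the *plain restarted method*, in which step 3 of Algorithm 2.1 is replaced by $(s_{i+1},\lambda_{i+1})=(s^{(0)}_{i+1},\lambda^{(0)}_{i+1})$. Its rate can be determined by $m$ alone. The example couples two copies of the classical worst-case data for CG, which are supported on Chebyshev extreme points (cf. [5]).

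**THEOREM 4.1.** *Let $m\ge1$ and $\varkappa>1$. There is a TRS with $n=2m+2$, $M=I$, $\Delta=1$, $H\succcurlyeq0$, $\lambda_*=1$, and condition number $\varkappa$ that has the following property. For every $\epsilon>0$ there is an initial subspace solution from which the plain restarted method, with $m_i=m$ and any $k_i>m$, never terminates and satisfies*

$$\left|\frac{f(s_{i+1})-f(s_*)}{f(s_i)-f(s_*)}-\frac1{\mathscr T_{2m}(\eta)^2}\right|\le\epsilon\qquad\text{for all }i\ge0 .$$

*Moreover, the left-hand side tends to zero as $i\to\infty$.*

*Proof.* For $j=0,\dots,m$, let

$$t_j=\frac{\varkappa+1}2-\frac{\varkappa-1}2\cos\frac{j\pi}m,\qquad D=\operatorname{diag}(t_0,\dots,t_m).$$

Define unit vectors $c,h\in\mathbb R^{m+1}$ by $c_0=c_m=(2m)^{-1/2}$, $c_j=m^{-1/2}$ for $0<j<m$, and $h_j=(-1)^jc_j$. Set

$$A=D\oplus D,\qquad H=A-I,\qquad s_*=(c,c)/\sqrt2,\qquad g=-As_* .$$

Then $H\succcurlyeq0$, $s_*$ is the unique solution, $\lambda_*=a_1=1$, and $a_n=\varkappa$.

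By the discrete orthogonality of Chebyshev polynomials, $h$ spans the orthogonal complement of $\mathcal K_m(D,c)$. Put $T=\mathscr T_m(\eta)$ and

$$\zeta=c^{\rm T}D^{-1}c=h^{\rm T}D^{-1}h=s_*^{\rm T}A^{-1}s_* .$$

Take $p,q$ from Lemma 3.2 for $[1,\varkappa]$ and degree $m$. Then $p(D)c=h/T$ and $h^{\rm T}q(D)c=0$, so $h^{\rm T}D^{-1}c=\zeta/T$. With

$$u_1=(h,0),\qquad u_2=(0,h),\qquad \Phi=A^{-1}-\zeta^{-1}A^{-1}s_*s_*^{\rm T}A^{-1},$$

it follows that

$$u_1^{\rm T}\Phi u_1=u_2^{\rm T}\Phi u_2=\zeta\Big(1-\frac1{2T^2}\Big),\qquad u_2^{\rm T}\Phi u_1=-\frac\zeta{2T^2}. \tag{4.1}$$

By symmetry, $\|\Phi u_1\|_A=\|\Phi u_2\|_A=:\ell>0$.

For $j\in\{1,2\}$ and $\delta>0$, say that a subspace solution has *type* $(j,\delta)$ if

- $0<E\le\delta$,
- its residual vanishes outside the $j$th block, and
- that block of the residual is orthogonal to $\mathcal K_m(D,y)$ for some $y$ with $\|y-c/\sqrt2\|^2\le\delta$.

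Below, $\delta$ is small, and $o(1)$ refers to $\delta\to0$, uniformly over such solutions. Note that $\|e\|^2\le E\le\delta$.

For a solution of type $(j,\delta)$, (3.4) gives $\lambda>0$. Hence $\|s\|=1$, $s_*^{\rm T}e=-\|e\|^2/2$, and $\mu=O(\|e\|)$. Since $r=Ae-\mu s_*-\mu e$ and $\Phi s_*=0$, we get $\Phi r=e+O(\|e\|^2)$. In particular, $r\ne0$. The hyperplane $\mathcal K_m(D,y)$ depends continuously on $y$ near $c/\sqrt2$, so

$$\frac r{\|r\|}=\pm u_j+o(1),\qquad \frac e{\sqrt E}=\pm\frac{\Phi u_j}\ell+o(1). \tag{4.2}$$

Let $s=(x_1,x_2)$ have type $(1,\delta)$, and let $s'$ be the next iterate, with error $e'$ and $E'=E(s')$. By (4.2), no entry in the first block of $r$ vanishes. Thus $\mathcal K_k(H,r)=\mathbb R^{m+1}\oplus\{0\}$ for every $k>m$, and the search space is

$$\mathcal V=\mathbb R^{m+1}\oplus\mathcal K_m(D,x_2).$$

This is a hyperplane with a unit normal $z=u_2+o(1)$. Since $s,s'\in\mathcal V$,

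$$|z^{\rm T}e'|=|z^{\rm T}e|=\sqrt E\,\big(|u_2^{\rm T}\Phi u_1|/\ell+o(1)\big)\ne0 .$$

Hence $0<E'\le E$. The new residual is orthogonal to $\mathcal V$, and $\|x_2-c/\sqrt2\|^2\le E$. So $s'$ has type $(2,E)$, and in particular type $(2,\delta)$. Applying (4.2) to $s'$ and using (4.1), we obtain

$$\sqrt{\frac{E'}E}=\frac{|u_2^{\rm T}\Phi u_1|}{u_2^{\rm T}\Phi u_2}+o(1)=\frac1{2T^2-1}+o(1)=\frac1{\mathscr T_{2m}(\eta)}+o(1). \tag{4.3}$$

The same argument applies with the two blocks exchanged.

If $s_0$ has type $(1,\delta)$ with $\delta$ small enough, induction and (4.3) give the asserted inequality and show that $E_i\to0$. The iterate $s_{i+1}$ has type $(1,E_i)$ or $(2,E_i)$, so (4.3) also gives the limit.

It remains to find $s_0$. Let $y$ be obtained from $c/\sqrt2$ by a small nonzero change in its first entry, and take $\mathcal U_0=\mathcal K_m(D,y)\oplus\mathbb R^{m+1}$. If $c/\sqrt2=P(D)y$ with $P\in\mathbb P_{m-1}$, then $P(t_1)=\dots=P(t_m)=1$ and $P(t_0)\ne1$, which is impossible. Hence $s_*\notin\mathcal U_0$ and $E_0>0$. Since $\mathcal U_0$ contains $(y,c/\sqrt2)$, we have $E_0\to0$ as the change tends to zero. The subspace solution on $\mathcal U_0$ therefore has type $(1,\delta)$ when the change is small enough. ∎

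*Remark* 4.1.

(1) The example is convex, so (C) holds with $\alpha=a_1$. For $k>2m$, the plain restarted method nevertheless violates (1.2) for large $N$, whatever the value of $N_0$. Theorem 3.8 thus depends on the outer loop.

(2) The first inner loop is the same with and without nesting. Hence the remainder $\xi_i$ cannot be omitted from (3.10a), and one cannot simply replace $\nu_i$ by $k_{i+1}$ in Theorem 2.2.

(3) In the example, $\omega=(\varkappa+1)/2$. For $m=1$ we have $1-\mathscr T_2(\eta)^{-2}\sim8/\omega$ as $\varkappa\to\infty$. The term of order $\omega$ in (3.7) is therefore necessary.

## 5. Concluding remarks.

For $\lambda_*>0$ and under condition (C), LTRSR attains the Chebyshev factor of its residual Krylov subspace, up to a summable remainder, even when the second subspace contains only the current iterate. Each inner loop gives a uniform contraction, and the outer loop removes the effect of the inexact multiplier and of a few small eigenvalues from the rate. Without the outer loop, the order of the second subspace can fix the rate however large the first one is.

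Two questions remain open. We do not know the best dependence of $N_0$ on $\omega$. Also, for $k\ll\sqrt\varkappa$ our bounds allow order $\varkappa/k^2$ cycles per digit of accuracy, whereas the counts in [16, Table 6.1] suggest order $\sqrt\varkappa/k$. We have not determined whether this further acceleration holds in the worst case.

## REFERENCES

[1] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018.

[2] D. M. Gay, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 186–197.

[3] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[4] N. I. M. Gould and V. Simoncini, *Error estimates for iterative algorithms for minimizing regularized quadratic subproblems*, Optim. Methods Softw., 35 (2020), pp. 304–328.

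[5] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[6] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, preprint, arXiv:2604.27971, 2026.

[7] W. W. Hager and S. Park, *Global convergence of SSM for minimizing a quadratic over a sphere*, Math. Comp., 74 (2005), pp. 1413–1423.

[8] X. Jia, X. Liang, C. Shen, and L.-H. Zhang, *Solving the cubic regularization model by a nested restarting Lanczos method*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 812–839.

[9] Z. Jia and F. Wang, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914.

[10] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[11] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: When subspace optimization accelerates without the strong convexity parameter*, preprint, arXiv:2611.00727, 2026.

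[12] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[13] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[14] H. A. van der Vorst and C. Vuik, *GMRESR: A family of nested GMRES methods*, Numer. Linear Algebra Appl., 1 (1994), pp. 369–386.

[15] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.

[16] L.-H. Zhang and C. Shen, *A nested Lanczos method for the trust-region subproblem*, SIAM J. Sci. Comput., 40 (2018), pp. A2005–A2032.

[17] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., 27 (2017), pp. 2110–2142.
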